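# Causal discovery for linear cyclic models with latent variables and arbitrary selection bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyttinen, Eberhardt and Hoyer (2010) showed that randomized experiments identify a linear model with feedback and latent confounders exactly when they satisfy the pair condition and the covariance condition. Their theorem presupposes unbiased samples. We let the samples pass through an unknown selection mechanism that acts on the measured variables after the interventions. We show that (i) for generic disturbance distributions the same two conditions remain necessary and sufficient, and identify the selection mechanism as well. Single-variable experiments are therefore enough. This follows from an exact criterion that also covers Gaussian and partly Gaussian disturbances and contains the original theorem. We further show that (ii) among all models with heavier than Gaussian tails, the pair condition determines the direct effects up to finitely many possibilities. Finally, (iii) if each experiment leaves two variables unmanipulated, the pair condition generically identifies the direct effects even when the randomization, the treatment-dependent dropout and the disturbance distribution are unknown and differ between experiments.

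## 1 Introduction

Randomized experiments are the standard remedy for two obstacles to causal discovery, unmeasured common causes and feedback. They do not by themselves remove a third. If units are filtered after the intervention, as when only cells that survive or pass quality control are measured, even a randomized variable can become associated with variables on which it has no effect. There are algorithms that tolerate such *selection bias*, for acyclic structures ('FCI', Spirtes et al., 2000) and for cyclic ones ('CCI', Strobl, 2018), and Luo et al. (2026) have extended FCI to experiments followed by selection. These methods assume faithfulness and return a class of graphs. We ask when a linear model can be recovered completely, coefficients included, with all three obstacles present.

Let $V=\{1,\dots,N\}$, $N\ge2$, index the observed variables, and let

$$x:=Bx+e. \tag{1}$$

The matrix $B=(b_{ji})$ of *direct effects* has zero diagonal. We write $W=I-B$ and assume that all principal submatrices of $W$ are invertible. This is the weak stability of Hyttinen et al. (2012). The *disturbances* $e$ have mean zero, covariance $\Sigma_e$ and density $q$. Dependence among them represents latent confounding.

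An experiment $\mathcal E_m=(J_m,U_m)$, $m=1,\dots,M$, partitions $V$. The variables in $J_m$ are drawn independently of $e$ from a known positive density $r_m$, and those in $U_m$ obey their equations in (1). Passive observation is the case $J_m=\emptyset$. We assume that $q$ and its marginals $q_{U_1},\dots,q_{U_M}$ are positive and continuous, with $q_\emptyset=1$.

Selection is described by an unknown measurable weight $s(x)>0$. It depends only on $x_S$ for a given set $S\subseteq V$. Thus $S=\emptyset$ means that there is no selection, and $S=V$ means that nothing is known about it. The data from $\mathcal E_m$ have density

$$p_m(x)\;\propto\; s(x)\,r_m(x_{J_m})\,q_{U_m}\big((Wx)_{U_m}\big), \tag{2}$$

where the right-hand side is assumed integrable. A bounded weight is, after scaling, the probability that a unit is retained. Unbounded weights, which occur in size-biased sampling, are also allowed.

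A *model* is a triple $(B,q,s)$, and two models are *equivalent* if they yield the same distributions $p_1,\dots,p_M$. A quantity is *identified* if it has the same value in all models equivalent to the true one. The model is *fully identified* if $B$, $\Sigma_e$ and $s$ are identified, the last almost everywhere and up to a constant factor.

Without selection the problem is solved, in terms of two conditions.

- *Pair condition:* for all $i\ne j$, some experiment has $i\in J_m$ and $j\in U_m$.
- *Covariance condition:* for all $i\ne j$, some experiment has $i,j\in U_m$.

Building on Eberhardt et al. (2010), Hyttinen et al. (2010, Theorems 1 and 2) proved that the data covariance matrices identify $B$ if and only if the first condition holds, and $(B,\Sigma_e)$ if and only if both hold. Hyttinen et al. (2012) give the full theory. It rests on reading the covariance between a randomized and an observed variable as a causal effect, which selection makes invalid.

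This raises three questions. First, what new ambiguities does selection create? Second, when do the two conditions still exclude all ambiguity, and how typical is that? Finally, must the circumstances be the same in every experiment? Section 2 treats the first question, Sections 3 and 4 the second, and Section 5 the third. Section 6 concludes. All proofs are in the Appendix.

## 2 Sources of underdetermination

Since $s$ is a common factor in (2), the data determine the ratios between the remaining factors. The same cancellation underlies case-control inference (Prentice and Pyke, 1979). In our setting it takes the following form.

**Lemma 1.** *The models $(B,q,s)$ and $(B',q',s')$ are equivalent if and only if there are a continuous function $h$, depending only on $x_S$, and constants $c_m$ such that $s'=s\exp h$ almost everywhere and, for all $m$ and $x$,*

$$\log q_{U_m}\big((Wx)_{U_m}\big)-\log q'_{U_m}\big((W'x)_{U_m}\big)=h(x)+c_m. \tag{3}$$

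If all models considered have real-analytic marginals $q_{U_m}$, the lemma also holds for weights that may vanish, and so do Theorems 1–3 below. This covers truncation to an unknown region.

The two known sources of underdetermination are present whatever the disturbances and the selection. The next lemma adapts the corresponding results of Hyttinen et al. (2010, 2012) from covariances to densities.

**Lemma 2.** *The following hold for every model.*

*(a) If the pair condition fails, equivalent models with infinitely many different matrices $B'$ exist in every neighborhood of $B$.*

*(b) If the covariance condition fails, some equivalent model has the same $B$ and $s$ but a different $\Sigma_e$.*

*(c) If both conditions hold, every equivalent model with $B'=B$ has $\Sigma_e'=\Sigma_e$ and $s'\propto s$.*

Selection adds a third source. Take two variables with Gaussian disturbances, and the experiments $J=\emptyset,\{1\},\{2\}$, which satisfy both conditions. Compare the models

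$$B=0,\qquad \Sigma_e=I,\qquad s=\exp\big(-(x_1^2+x_2^2)/2\big)$$

and

$$B'=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\qquad \Sigma_e'=\begin{pmatrix}3/4&-3/8\\-3/8&3/4\end{pmatrix},\qquad s'=\exp\big(-(x_1+x_2)^2/3\big).$$

For both, $-2\log(p_m/r_m)$ equals $2x_1^2+2x_2^2$, $x_1^2+2x_2^2$ and $2x_1^2+x_2^2$ in the three experiments, up to constants. An empty graph thus cannot be told from a confounded feedback loop.

To describe this phenomenon in general, let $G\subseteq V$ be such that $e_G$ is Gaussian and independent of $e_{V\setminus G}$. Let $\mathcal D$ be the linear space of symmetric $N\times N$ matrices $\Delta$ satisfying

- (D1) $\Delta_{ij}=0$ unless $i$ and $j$ are distinct elements of $G$ and no $J_m$ contains both;
- (D2) the columns of $\Delta W$ indexed by $V\setminus S$ are zero.

**Lemma 3.** *For every sufficiently small nonzero $\Delta\in\mathcal D$ there is an equivalent model with $B'\ne B$ and*

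$$W'=D^{-1}(I+\Sigma_e\Delta)^{-1}W, \tag{4}$$

*where $D$ is an invertible diagonal matrix.*

The construction multiplies $s$ by the exponential of a small quadratic form in $x_S$. The new weight is therefore bounded whenever $s(x)=O(\exp(-c|x_S|^2))$ for some $c>0$. In Theorems 1–3, only the necessity of $\mathcal D=\{0\}$ depends on admitting unbounded weights.

## 3 Completeness of the pair condition

The example suggests that selection defeats the pair condition. We now show that this failure is exceptional. With two variables, the ratio of the two interventional densities reveals, up to a constant,

$$\log q_2(x_2-b_{21}x_1)-\log q_1(x_1-b_{12}x_2).$$

A difference of two squares can be written in this form in many ways. For other functions one expects the two directions to be visible. The following definition makes this precise for any number of dependent disturbances. Directional derivatives $\partial_v$ are taken in the sense of distributions, so no smoothness is required.

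**Definition.** A positive continuous density $f$ on $\mathbb R^d$ is *$k$-irreducible* if $\partial_{v_1}\cdots\partial_{v_k}\log f$ is not identically zero for any nonzero $v_1,\dots,v_k\in\mathbb R^d$. The disturbances are *regular with Gaussian part $G$* if

- $e_G$ is Gaussian and independent of $e_{V\setminus G}$, and
- each set $U_m\setminus G$ can be partitioned into *blocks* $C$ such that the vectors $e_C$ are mutually independent and have 3-irreducible densities.

In one dimension, 3-irreducible simply means non-Gaussian. Hence all Gaussian distributions are regular, and so are all distributions with independent components. Section 4 shows that a generic distribution is regular with $G=\emptyset$.

For regular disturbances, the ambiguities of Section 2 are the only ones. Regularity is required of the true model only. Competing models are unrestricted.

**Lemma 4.** *Let the disturbances be regular with Gaussian part $G$, and let the pair condition hold. Then every equivalent model satisfies (4) for some $\Delta\in\mathcal D$ and some invertible diagonal $D$.*

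The reason is that a competing model which misplaces a non-Gaussian block must absorb the whole density of that block into its selection weight. In an experiment that intervenes on the block, the competing disturbance density would then have to cancel this factor, and no integrable function can do so.

**Theorem 1 (Completeness under Selection).** *Let the disturbances be regular with Gaussian part $G$. For any $S$ and any sequence of experiments, $B$ is identified if and only if the pair condition holds and $\mathcal D=\{0\}$.*

**Theorem 2 (Model Identifiability under Selection).** *Under the same assumption, the model is fully identified if and only if the pair and covariance conditions hold and $\mathcal D=\{0\}$. In particular, if $|G|\le1$, the pair and covariance conditions are necessary and sufficient under completely unknown selection.*

If $S=\emptyset$, then (D2) forces $\mathcal D=\{0\}$. Taking Gaussian disturbances and Gaussian randomization, we recover the two theorems of Hyttinen et al. (2010) for nonsingular $\Sigma_e$.

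If $|G|\le1$, selection bias costs no additional experiments. The $N$ single-variable experiments suffice when $N\ge3$. So do the designs with $O(\log N)$ experiments of Hyttinen et al. (2013), together with a passive observation.

The criterion also shows how much selection single-variable experiments can tolerate in the fully Gaussian case.

**Corollary 1.** *Let the disturbances be Gaussian and let the pair and covariance conditions hold. If $|S|(|S|+1)/2\le N$, the model is fully identified for almost every $B$. If $|S|(|S|+1)/2>N$ and all $|J_m|\le1$, no $B$ is identified.*

## 4 The irreducibility assumption

Like faithfulness, irreducibility excludes exact coincidences. It holds on an open and dense set of smooth distributions, in the following sense.

**Lemma 5.** *Let all marginals of $q$ be positive and of class $C^4$, and let $f$ be a centered multivariate $t$ density. For all but finitely many $\varepsilon\in[0,1]$, and in particular for $\varepsilon=1$, every marginal of $(1-\varepsilon)q+\varepsilon f$ is 4-irreducible, and hence 3-irreducible. Moreover, 4-irreducibility is an open property under locally uniform $C^4$ convergence.*

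One may still wish to avoid genericity assumptions on the confounding. Say that $q$ has a *polynomial direction* if $\partial_v\log q_{U_m}$ is a polynomial for some $m$ and some nonzero $v\in\mathbb R^{U_m}$. This forces tails at least as light as Gaussian ones.

**Lemma 6.** *If $\liminf_{|e|\to\infty}|e|^{-2}\log q(e)\ge0$, then $q$ has no polynomial direction.*

For instance, let $e=\eta+z$, where $\eta$ has independent Laplace, logistic or $t$ components, and the confounding term $z$ is independent of $\eta$ and otherwise arbitrary. The lemma applies, because $q(e)\ge\Pr(|z|\le K)\min_{|z|\le K}q_\eta(e-z)$ for every $K$.

**Theorem 3 (Identifiability without Irreducibility).** *Consider the class of all models without a polynomial direction, and any $S$.*

*(a) The equivalent models in this class have only finitely many different matrices $B'$ if and only if the pair condition holds.*

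*(b) Within the subclass where $\sum_i|b_{ji}|<1$ for all $j$, the matrix $B$ is identified if and only if the pair condition holds. The model is fully identified if and only if the covariance condition holds as well.*

## 5 Experiment-specific selection

So far the selection weight and the disturbance distribution were shared by all experiments, and the randomization was known. In practice, dropout may depend on the assigned treatment in a way peculiar to each experiment, and the confounders may drift. Both are covered by replacing (2) with

$$p_m(x)\;\propto\; s(x)\,r_m(x_{J_m})\,q_m\big((Wx)_{U_m}\big). \tag{5}$$

Here $s$ and all $r_m$ are unknown positive measurable functions, and the $q_m$ are unknown positive continuous densities with no relation to one another. A model now consists of $B$ and all these functions.

With Gaussian disturbances, even all $2^N$ experiments can fail in this setting. Extend the two models of Section 2 by isolated variables. They agree in every experiment that does not intervene on both $x_1$ and $x_2$. In the remaining experiments they differ by a factor depending on $(x_1,x_2)$, which $r_m$ absorbs. For generic disturbances, however, the pair condition remains the exact requirement.

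**Theorem 4 (Completeness under Varying Conditions).** *In the setting (5), suppose that $|U_m|\ge2$ and that the true $q_m$ is 4-irreducible, for every $m$. Then $B$ is identified if and only if the pair condition holds.*

## 6 Conclusions

The conditions that identify a linear cyclic model with latent variables from unbiased experiments also identify it under arbitrary selection on the measured variables, for generic disturbances and without faithfulness.

Later work on experiments in cyclic models has supplied estimation rates (Hütter and Rigollet, 2019) and nonlinear methods (Sethuraman and Fekri, 2025), for unbiased samples. Forré and Mooij (2019) treat cycles, confounding and selection together, but take the graph as given. Dai et al. (2025) study selection that precedes the intervention. The settings closest to ours are those of Luo et al. (2026) and Hou et al. (2026), who do not need linearity and obtain interventional equivalence classes based on ancestral graphs. For observational data under selection, see Zhang et al. (2016) and Qiu et al. (2026).

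Several of our tools are borrowed. Non-Gaussianity was used for causal identification by Shimizu et al. (2006), for cyclic models by Lacerda et al. (2008), and against outcome-dependent selection by Zhang et al. (2016). Removing unknown functions by differentiation is the classical technique behind the Darmois–Skitovich theorem (Kagan et al., 1973). Differences of log-densities between interventions are used by Buchholz et al. (2023). The counting step in Theorem 3 is the standard linear algebra bound (Babai and Frankl, 1992).

Our results concern population distributions, and they do not cover selection that depends directly on both observed and latent variables. We have not determined whether the finite set in Theorem 3(a) can have more than one element. A practical estimator with finite-sample guarantees remains to be developed.

## Appendix: Proofs

Write $\Sigma=\Sigma_e$, which is positive definite because $e$ has a density. Let $u_1,\dots,u_N$ be the unit vectors. When comparing two models we use the coordinates $y=Wx$ and put

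$$R=W(W')^{-1},\qquad \rho_i=Ru_i,$$

$$F_m(y)=\log q_{U_m}(y_{U_m}),\qquad F'_m(y)=\log q'_{U_m}\big((R^{-1}y)_{U_m}\big).$$

Changing $x_k$ alone moves $y$ along $Wu_k$. Let $\partial_i$ and $\partial_i'$ denote differentiation along $u_i$ and $\rho_i$. Regarding $h$ as a function of $y$, equation (3) reads $F_m-F'_m=h+c_m$. Hence

$$i\in J_m\quad\Longrightarrow\quad \partial_iF_m=0,\qquad \partial'_iF'_m=0,\qquad \partial_i'h=\partial_i'F_m. \tag{6}$$

We use three elementary facts.

**(F1)** Let $f$ be a probability density and $L$ a surjective linear map. If $Lv=0$, then $f\circ L$ is constant on every line parallel to $v$. Otherwise it is integrable on almost every such line, by Fubini's theorem.

**(F2)** If $R$ is diagonal, then $B'=B$, because $W=RW'$ and both $W$ and $W'$ have unit diagonal. Under the pair condition, $R$ is diagonal as soon as $(\rho_i)_{U_m}=0$ for all $m$ and all $i\in J_m$.

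**(F3)** A continuous function that agrees almost everywhere with a function invariant along $v$ is itself invariant along $v$.

### Proof of Lemma 1

Sufficiency follows from (2). Conversely, if the models are equivalent, then for each $m$ the left side of (3) equals $\log(s'/s)$ plus a constant almost everywhere. These left sides are continuous, so they differ from one another by constants everywhere. Let $h$ be the resulting continuous version of $\log(s'/s)$. It depends only on $x_S$ by (F3).

Now let the marginals be analytic and allow the weights to vanish. By (2), the sets $\{s>0\}$ and $\{s'>0\}$ agree up to a null set, and they have positive measure. The identities above hold almost everywhere on this set. An analytic function that vanishes on a set of positive measure is zero, so the left sides of (3) again differ by constants everywhere, and (3) defines an analytic $h$ with $s'=s\exp h$. The same principle, applied to $h(x+tu_k)-h(x)$ for $k\notin S$, shows that $h$ depends only on $x_S$. All constructions below preserve analyticity of the $q_{U_m}$. ∎

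### Proof of Lemma 2

(a) Suppose that the pair $(i,j)$ fails, so that $j\in U_m$ implies $i\in U_m$. Let $P$ be the identity matrix with row $j$ replaced by $(u_j+\varepsilon u_i)^T/(1+\varepsilon W_{ij})$. Put $W'=PW$, $e'=Pe$ and $s'=s$. Then $W'$ has unit diagonal and is weakly stable for small $\varepsilon$. Different values of $\varepsilon$ give different matrices. For every $U=U_m$ we have $(Py)_U=P_{UU}y_U$, so

$$q'_U\big((W'x)_U\big)=q_U\big((Wx)_U\big)/|\det P_{UU}|.$$

The models are therefore equivalent.

(b) Suppose that no $U_m$ contains both $i$ and $j$. Take continuous, compactly supported functions $\varphi$ and $\psi$ on $\mathbb R$, with $\varphi$ odd, $\int t\varphi(t)\,dt=1$ and $\int\psi=1$. For small $\varepsilon\neq0$,

$$q'(e)=q(e)+\varepsilon\,\varphi(e_i)\varphi(e_j)\prod_{k\ne i,j}\psi(e_k)$$

is a positive density. Integrating over $e_i$ or over $e_j$ removes the perturbation, so the means and all $q_{U_m}$ are unchanged. The covariance of $e_i$ and $e_j$ changes by $\varepsilon$.

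(c) Here $R=I$. Every $i$ belongs to some $J_m$, so (6) gives $\partial_ih=0$ for all $i$. Thus $h$ is constant, $s'\propto s$, and $q'_{U_m}=q_{U_m}$ for all $m$. By the covariance condition these marginals determine $\Sigma_e$. ∎

### Proof of Lemma 3

Put $\Omega=(\Sigma_{GG})^{-1}$ and $\tilde\Omega=\Omega+\Delta_{GG}$, which is positive definite for small $\Delta$. Obtain $\tilde q$ from $q$ by replacing the factor $\mathcal N(0,\Omega^{-1})$ with $\mathcal N(0,\tilde\Omega^{-1})$. Let $\tilde y=(I+\Sigma\Delta)^{-1}y$. Since $\Sigma\Delta$ is supported on $G\times G$,

$$\tilde y_{V\setminus G}=y_{V\setminus G},\qquad \tilde\Omega\tilde y_G=\Omega y_G.$$

Fix $m$, and let $T=U_m\cap G$ and $K=J_m\cap G$. The Schur complement formula gives

$$y_T^T\big((\Omega^{-1})_{TT}\big)^{-1}y_T=y_G^T\Omega y_G-(\Omega y_G)_K^T(\Omega_{KK})^{-1}(\Omega y_G)_K,$$

and the same holds with tildes. By (D1), $\tilde\Omega_{KK}=\Omega_{KK}$, so the last term is the same in both formulas. Up to a constant, therefore,

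$$\log q_{U_m}(y_{U_m})-\log\tilde q_{U_m}(\tilde y_{U_m})=-\tfrac12(y-\tilde y)_G^T\,\Omega y_G=-\tfrac12y^TAy,$$

where $A=\Delta(I+\Sigma\Delta)^{-1}=(I+\Delta\Sigma)^{-1}\Delta$ is symmetric. The function $h=-\frac12y^TAy$ does not depend on $m$. By (D2), $AWu_k=0$ for $k\notin S$, so $h$ depends only on $x_S$.

Let $D$ be the diagonal part of $(I+\Sigma\Delta)^{-1}W$ and define $W'$ by (4). For small $\Delta$ this is a weakly stable matrix with unit diagonal, and $W'x=D^{-1}\tilde y$. Let $q'$ be the density of $D^{-1}\tilde e$ with $\tilde e\sim\tilde q$, and put $s'=s\exp h$. Then (3) holds.

If $B'=B$, then $\Lambda=\Sigma\Delta$ is diagonal. From $0=\Delta_{ii}=(\Sigma^{-1})_{ii}\Lambda_{ii}$ we get $\Lambda=0$, and so $\Delta=0$. ∎

### Proof of Lemma 4

For a block $C$ let $F_C(y)=\log q_C(y_C)$. By regularity,

$$F_m(y)=-\tfrac12y^TQ_my+\sum_{C\text{ block of }U_m\setminus G}F_C(y)+\text{const},$$

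where $Q_m$ is the inverse covariance matrix of $e_{U_m\cap G}$, padded with zeros.

For each $i$ choose $m(i)$ with $i\in J_{m(i)}$. Let $\mathcal A_i$ consist of the blocks $C$ of experiment $m(i)$ with $(\rho_i)_C\ne0$, and let $\mathcal A=\bigcup_i\mathcal A_i$. By (6),

$$\partial_i'h=-\rho_i^TQ_{m(i)}y+\sum_{C\in\mathcal A_i}\partial'_iF_C. \tag{7}$$

*Step 1: if $C\in\mathcal A_i$ and $(\rho_k)_C\ne0$, then $C\in\mathcal A_k$.*

Let $E=\{j:\partial_j\partial'_k\partial_i'h\ne0\}$. Apply $\partial_j\partial_k'$ to (7). Only a block containing $j$ can contribute, and there is at most one. By 3-irreducibility, $E$ is the union of the blocks in $\mathcal A_i$ on which $\rho_k$ is nonzero. Since derivatives commute, $E$ is also the union of the blocks in $\mathcal A_k$ on which $\rho_i$ is nonzero.

Both partitions split $e_E$ into independent subvectors. A block cannot itself split into two independent subvectors, since a mixed second derivative of its log-density would then vanish. Each partition therefore refines the other. They coincide, and $C\in\mathcal A_k$.

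*Step 2: the form of $h$.*

Put $g=h-\sum_{C\in\mathcal A}F_C$. By (7) and Step 1, $\partial_k'g=-\rho_k^TQ_{m(k)}y$ for every $k$. The $\rho_k$ form a basis, so the gradient of $g$ is a linear function of $y_G$. Consequently

$$h=-\tfrac12y^TAy+\sum_{C\in\mathcal A}F_C+\text{const}, \tag{8}$$

where $A$ is symmetric and its columns outside $G$ vanish. By symmetry, $A$ is supported on $G\times G$.

*Step 3: $\mathcal A$ is empty.*

Suppose that $j$ lies in a member of $\mathcal A$, so that $j\notin G$. Let $m=m(j)$. Both $F_m$ and $y^TAy$ are constant along $u_j$. By (3) and (8), the product

$$\exp F'_m\prod_{C\in\mathcal A:\ j\in C}\exp F_C$$

is a positive constant on each line parallel to $u_j$. By (F1), on almost every such line the first factor is constant or integrable, and all the others are integrable. So a product of $n\ge1$ positive integrable functions on $\mathbb R$ is a positive constant. But the $n$th root of this product is at most the arithmetic mean of the factors, and is therefore integrable. This is a contradiction.

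Thus $h=-\frac12y^TAy+\text{const}$. For every $m$ and every $i\in J_m$, (6) now gives $\partial_i'F_m=-\rho_i^TAy$. Applying $\partial_j^2$, for $j$ in a block $C$ of experiment $m$, and using irreducibility shows that $(\rho_i)_C=0$. Hence

$$i\in J_m\quad\Longrightarrow\quad(\rho_i)_{U_m\setminus G}=0,\qquad A\rho_i=Q_m\rho_i. \tag{9}$$

*Step 4: the form of $R$.*

Let $\Gamma=AR$. By (9), $\Gamma_{ji}=0$ if $j\notin G$, and also if some $J_m$ contains both $i$ and $j$. The latter includes the case $i=j$.

Given $i\ne j$, choose $m$ with $i\in J_m$ and $j\in U_m$, and let $T=U_m\cap G$. If $j\in G$, then

$$(\Sigma\Gamma)_{ji}=\Sigma_{jT}(\Sigma_{TT})^{-1}(\rho_i)_T=R_{ji}.$$

If $j\notin G$, then $(\Sigma\Gamma)_{ji}=0$ because $\Sigma_{jG}=0$, and $R_{ji}=0$ by (9). Thus

$$R=D+\Sigma\Gamma$$

for a diagonal matrix $D$. Since $R^TAR=D\Gamma+\Gamma^T\Sigma\Gamma$ is symmetric, so is $D\Gamma$.

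*Step 5: $D$ is invertible.*

Suppose that $Z=\{i:D_{ii}=0\}$ is nonempty, and let $\mathbb R^Z$ be the span of the $u_i$ with $i\in Z$. For $i\in Z$ and $j\notin Z$ we have $D_{jj}\Gamma_{ji}=D_{ii}\Gamma_{ij}=0$. So $\Gamma$ maps $\mathbb R^Z$ into itself. On this subspace $R=\Sigma\Gamma$, so $\Gamma$ is injective there and maps $\mathbb R^Z$ onto itself. In particular $Z\subseteq G$.

For $z\in\mathbb R^Z$ we have $\Gamma z=ARz=A\Sigma\Gamma z$. It follows that $A\Sigma u_i=u_i$ for $i\in Z$. Fix such an $i$, and put $v=\Sigma u_i$, $m=m(i)$ and $T=U_m\cap G$. The vector $v$ is supported on $G$. Along every line parallel to $v$, the function $F_m'=F_m-h-c_m$ is therefore quadratic, with second derivative

$$v^TAv-v^TQ_mv=\Sigma_{ii}-\Sigma_{iT}(\Sigma_{TT})^{-1}\Sigma_{Ti}.$$

This is positive, because $i\notin T$ and $\Sigma$ is positive definite. So $\exp F_m'$ is neither constant nor integrable on any of these lines, contrary to (F1).

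*Step 6: conclusion.*

The matrix $\Delta=\Gamma D^{-1}=D^{-1}(D\Gamma)D^{-1}$ is symmetric, and it satisfies (D1) by Step 4. Since $h$ depends only on $x_S$, we have $AWu_k=0$ for $k\notin S$. As $\Delta=\Delta^T=D^{-1}R^TA$, this gives (D2). Finally, $R=(I+\Sigma\Delta)D$, and $W'=R^{-1}W$ is (4). ∎

### Proof of Theorems 1 and 2

The pair condition and $\mathcal D=\{0\}$ are necessary for identifying $B$, by Lemmas 2(a) and 3. If both hold, Lemma 4 shows that $R$ is diagonal for every equivalent model, so $B'=B$ by (F2). This proves Theorem 1. Theorem 2 then follows from Lemma 2(b) and (c). If $|G|\le1$, then (D1) forces $\mathcal D=\{0\}$. ∎

### Proof of Corollary 1

Here $G=V$, and we may assume $S\ne\emptyset$. A symmetric $\Delta$ satisfies (D2) if and only if $X=W^T\Delta W$ is supported on $S\times S$. Such matrices $X$ form a space of dimension $d=|S|(|S|+1)/2$. With $t_i=(W^{-1}u_i)_S$, the conditions $\Delta_{ii}=0$ become the $N$ linear equations $t_i^TX_{SS}t_i=0$.

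If all $|J_m|\le1$, these equations are all that (D1) requires. For $d>N$ they have a nonzero solution, and Theorem 1 applies.

Let $d\le N$. The equations force $X=0$ whenever the matrices $t_it_i^T$ span the symmetric $S\times S$ matrices. This holds for some invertible $W$: let the $t_i$ include all vectors $u_a$ and $u_a+u_b$ with distinct $a,b\in S$, and complete the resulting matrix of full row rank to an invertible matrix $W^{-1}$. The spanning property survives a small perturbation that makes the diagonal of $W$ nonzero. It also survives scaling the rows of $W$ to unit diagonal, which only rescales the $t_i$. Some $d\times d$ minor of the system is thus a nonzero rational function of $B$. Hence $\mathcal D=\{0\}$ for almost every $B$, and Theorem 2 applies. ∎

### Proof of Lemma 5

Fix a nonempty $C\subseteq V$. The marginal $f_C$ is again a $t$ density, so $\log f_C=-a\log P+\text{const}$, where $a>0$, $P(y)=1+y^TKy$ and $K$ is positive definite. Extend directional derivatives linearly to complex directions. For nonzero $v_1,\dots,v_4\in\mathbb C^C$,

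$$P^4\,\partial_{v_1}\cdots\partial_{v_4}\log P\equiv-6\prod_{l=1}^4(2v_l^TKy)\pmod P.$$

The product is a nonzero homogeneous polynomial. All its divisors are homogeneous, so $P$ does not divide it. The left side is therefore nonzero.

Now let $g_\varepsilon=(1-\varepsilon)q_C+\varepsilon f_C$. For each $y$, the expression $g_\varepsilon^4\,\partial_{v_1}\cdots\partial_{v_4}\log g_\varepsilon$ at $y$ is polynomial in $\varepsilon$ and linear in each $v_l$. The common zeros of these expressions, over all $y$, form a Zariski closed subset of $\mathbb C\times(\mathbb P^{|C|-1})^4$. By the main theorem of elimination theory, projection along projective factors maps Zariski closed sets to Zariski closed sets (Cox et al., 2015, Chapter 8). The image in $\mathbb C$ omits $\varepsilon=1$, so it is finite. There are finitely many sets $C$, which proves the first claim.

For openness, let $g$ be $C^4$ and 4-irreducible. The quadruples of unit vectors form a compact set. Hence there are finitely many points and a $\delta>0$ such that, for every quadruple, $|\partial_{v_1}\cdots\partial_{v_4}\log g|>\delta$ at one of these points. This persists with $\delta/2$ under small $C^4$ perturbations near the points. ∎

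### Proof of Lemma 6

For every $\varepsilon>0$ there is a $c>0$ with $q(e)\ge c\exp(-\varepsilon|e|^2)$ for all $e$. By integration, each $q_{U_m}$ satisfies a bound of the same form. Suppose that $\partial_v\log q_{U_m}$ is a polynomial, with $v\neq0$. Then $\log q_{U_m}$ is a polynomial on every line parallel to $v$. By (F1), its exponential is integrable on some such line. There the polynomial has even degree at least two and a negative leading coefficient. This contradicts the lower bound for small $\varepsilon$. ∎

### Proof of Theorem 3

The constructions in Lemma 2 change each $e_{U_m}$ in distribution by at most an invertible linear map, and they keep $B'$ close to $B$. They therefore stay within the classes considered. This proves all the necessity claims.

Assume the pair condition. For $T\subseteq V$, let $W^{[T]}$ take its rows in $T$ from $W$ and its other rows from $W'$. Define

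$$\Phi(B,B')=\prod_{T\subseteq V}\det W^{[T]}.$$

*Claim: if two models in the class are equivalent and $\Phi(B,B')\ne0$, then $B'=B$.*

By (6), $\partial_i\partial_i'h=0$ for every $i$. These operators correspond to the polynomials $\xi_i\,(R^T\xi)_i$. Let $\xi\in\mathbb C^N$ be a common zero of these polynomials, let $T$ be its support, and let $\eta=R^T\xi$. Then $\eta$ vanishes on $T$, and $W^T\xi=(W')^T\eta$. This is a linear relation among the rows of the invertible matrix $W^{[T]}$, so $\xi=0$.

By Hilbert's Nullstellensatz, an ideal whose only complex zero is the origin contains a power of every variable (Cox et al., 2015, Chapter 4). Hence $\partial_j^dh=0$ for some $d$ and all $j$, so $h$ is a polynomial. By (6), $\partial_i'F_m$ is then a polynomial whenever $i\in J_m$. As there is no polynomial direction, $(\rho_i)_{U_m}=0$. The claim follows from (F2).

(a) Let $B_1,\dots,B_n$ be distinct matrices of equivalent models in the class. By the claim, $\Phi(B_a,B_b)=0$ for $a\ne b$, whereas $\Phi(B_a,B_a)=\det(I-B_a)^{2^N}\ne0$. The polynomials $\Phi(B_a,\cdot)$ are therefore linearly independent. They have degree at most $N2^N$ in $N(N-1)$ variables, so $n$ is bounded in terms of $N$.

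(b) In this subclass every $W^{[T]}$ is strictly diagonally dominant by rows, and hence invertible. The claim gives $B'=B$, and Lemma 2(c) completes the proof. ∎

### Proof of Theorem 4

Necessity follows from the construction in Lemma 2(a), with each $q_m$ transformed by $P_{U_mU_m}$.

For sufficiency, take two equivalent models and define $F_m$ and $F_m'$ as before, using $q_m$ and $q_m'$. Let $L_m$ be the span of the $u_i$ with $i\in J_m$, and let $L_m'=RL_m$. Then $F_m$ is invariant along $L_m$, and $F_m'$ is invariant along $L'_m$. By (F2) it suffices to show that $L_m'=L_m$ for all $m$.

Say that experiment $k$ *splits* $m$ if there are $j\in U_m\cap J_k$ and $l\in U_m\cap U_k$. Suppose that this is the case. By (5), the continuous function

$$H=F_m-F'_m-F_k+F'_k$$

agrees almost everywhere with a function of $x_{J_m\cup J_k}$. By (F3) it is invariant along $Wu_l$. For $v\in L'_m$ and $w\in L'_k$ we obtain

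$$0=\partial_v\partial_w\partial_j\partial_{Wu_l}H=\partial_v\partial_w\partial_j\partial_{Wu_l}F_m,$$

since $\partial_v$, $\partial_j$ and $\partial_w$ annihilate $F_m'$, $F_k$ and $F_k'$, respectively. Neither $u_j$ nor $Wu_l$ vanishes on $U_m$, the latter because $W_{ll}=1$. By 4-irreducibility,

$$v\in L_m\quad\text{or}\quad w\in L_m. \tag{10}$$

Suppose that $L'_m\ne L_m$ for some $m$, and choose such an $m$ with $|J_m|$ minimal. The two spaces have equal dimension, so there is a $v\in L_m'\setminus L_m$. Let $k$ split $m$. By (10), $L'_k\subseteq L_m$. Since $L_k\not\subseteq L_m$, we have $L_k'\ne L_k$, and minimality gives $|J_k|\ge|J_m|$. Hence $L'_k=L_m$, that is, $L_k=R^{-1}L_m$. So all experiments that split $m$ intervene on the same set.

Now take distinct $j,l\in U_m$. The pair condition supplies one experiment that intervenes on $j$ but not on $l$, and another that intervenes on $l$ but not on $j$. Both split $m$, and their intervention sets differ. This contradiction proves the theorem. ∎
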